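# A Short Convergence Proof for Probabilistic Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the global convergence theorem of Pan, Boutselis, and Theodorou for probabilistic differential dynamic programming (PDDP). One telescoping identity yields both descent and stationarity, and replaces the three lemmas and the inductions of the original argument. Under the original assumptions, the cost converges, the gradients and control updates tend to zero, and every accumulation point is stationary. The original theorem also asserts that the whole control sequence converges. We show by example that this does not follow from its assumptions. We prove it when stationary points are isolated and, using the Łojasiewicz inequality, when the cost is analytic. For the Gaussian process model with expected quadratic cost, the full statement therefore holds from every initialization.**

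***Index Terms*—Dynamic programming, Gaussian processes (GPs), global convergence, line search, trajectory optimization.**

## I. Introduction

Differential dynamic programming (DDP) [2] improves a control sequence by alternating two sweeps. The backward sweep computes an affine policy, and the forward sweep applies it to the nonlinear system. Pan, Boutselis, and Theodorou [1] run this scheme on Gaussian beliefs and call it PDDP. Their main theorem [1, Th. 1] asserts convergence of the cost and the controls to a stationary point from any initial guess.

Global convergence of DDP with a line search goes back to Yakowitz and Rutherford [3] and was studied further by Liao [4]. Later analyses use sequential quadratic programming (SQP) [5], [6], regularized Gauss–Newton steps [7], or filter methods [8]. A proof has to relate the backward sweep to the true cost in two ways: the proposed step must lower the cost, and a vanishing step must signal a vanishing gradient. In [1] and [8], these facts have separate proofs.

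In this paper, both are read off from one identity. The results are as follows.

1) All conclusions of [1, Th. 1] other than uniqueness of the accumulation point follow from the chain rule, Taylor's theorem, and compactness.
2) Uniqueness of the accumulation point can fail under the assumptions of [1], even with quadratic costs and $C^\infty$ dynamics. That clause therefore cannot be proved as printed.
3) The clause holds if stationary points are isolated or the cost is analytic. The second case includes the GP model of [1]. It is the only place where we use a theorem beyond calculus, namely the Łojasiewicz inequality.

Section II describes the iteration. Section III proves the theorem and compares the proof with earlier ones. Section IV gives the counterexample, and Section V concludes.

## II. Preliminaries

### A. Problem Formulation

A belief $\mathbf b$ lists a mean $\boldsymbol\mu$ and the independent entries of a covariance $\boldsymbol\Sigma\succeq0$. Let $\mathcal B$ be the set of beliefs and $\mathcal F:\mathcal B\times\mathbb R^m\to\mathcal B$ the belief dynamics. A control sequence $\mathbf U=(\mathbf u_1,\dots,\mathbf u_{H-1})$ has total cost

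$$J(\mathbf U)=\sum_{k=1}^{H-1}\mathcal L(\mathbf b_k,\mathbf u_k)+h(\mathbf b_H),\qquad \mathbf b_{k+1}=\mathcal F(\mathbf b_k,\mathbf u_k). \tag{1}$$

Here $\mathcal L$ and $h$ are the belief-space costs, written $\tilde{\mathcal L}$ and $\tilde h$ in [1]. Both $\mathcal F$ and $\mathcal L$ may depend on $k$. As in [1, Th. 1], the model is fixed during the optimization and the controls are unconstrained. A point $\mathbf U$ is *stationary* if $\nabla J(\mathbf U)=0$.

### B. Important Definitions

Fix nominal controls $\bar{\mathbf U}$ with beliefs $\bar{\mathbf b}_k$. Superscripts on $\mathcal F$, $\mathcal L$, and $h$ denote partial derivatives along this trajectory.

*Definition 1:* The *backward sweep* starts from $V_H^b=h^b$ and $V_H^{bb}=h^{bb}$. For $k=H-1,\dots,1$ and $p,q\in\{b,u\}$, it computes

$$Q_k^p=\mathcal L_k^p+(\mathcal F_k^p)^{\mathsf T}V_{k+1}^b,\qquad Q_k^{pq}=\mathcal L_k^{pq}+(\mathcal F_k^p)^{\mathsf T}V_{k+1}^{bb}\mathcal F_k^q \tag{2}$$

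$$\mathbf I_k=-(Q_k^{uu})^{-1}Q_k^u,\qquad \mathbf L_k=-(Q_k^{uu})^{-1}Q_k^{ub} \tag{3}$$

$$V_k^b=Q_k^b+Q_k^{bu}\mathbf I_k=Q_k^b+\mathbf L_k^{\mathsf T}Q_k^u,\qquad V_k^{bb}=Q_k^{bb}+Q_k^{bu}\mathbf L_k. \tag{4}$$

The two forms of $V_k^b$ agree because $Q_k^{uu}$ is symmetric and $Q_k^{bu}=(Q_k^{ub})^{\mathsf T}$. We stack the vectors $Q_k^u$ and $\mathbf I_k$ into $Q^u$ and $\mathbf I$, and put

$$\lambda=\sum_{k=1}^{H-1}(Q_k^u)^{\mathsf T}(Q_k^{uu})^{-1}Q_k^u=-(Q^u)^{\mathsf T}\mathbf I. \tag{5}$$

*Definition 2:* For $\mathbf v=(\mathbf v_1,\dots,\mathbf v_{H-1})$, the *rollout* $\Phi(\mathbf v)$ is the control sequence obtained by running the dynamics with

$$\mathbf u_k=\bar{\mathbf u}_k+\mathbf v_k+\mathbf L_k(\mathbf b_k-\bar{\mathbf b}_k). \tag{6}$$

In particular, $\Phi(0)=\bar{\mathbf U}$.

*Definition 3:* A *PDDP iteration* replaces $\bar{\mathbf U}=\mathbf U^{(i)}$ by $\mathbf U^{(i+1)}=\Phi(\varepsilon\mathbf I)$, where $\varepsilon$ is the first trial value satisfying

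$$J(\Phi(\varepsilon\mathbf I))-J(\bar{\mathbf U})\le-\kappa\varepsilon\lambda. \tag{7}$$

This is the line search condition [1, (43)], with fixed $\kappa\in(0,1)$. The first trial is $\varepsilon=1$. The reduction rule is left open in [1], and we allow each rejection to multiply $\varepsilon$ by any factor in a fixed interval $[\beta,\beta']\subset(0,1)$.

We write $J^{(i)}$ and $\lambda^{(i)}$ for the values at $\mathbf U^{(i)}$, and $\Delta\mathbf U^{(i)}=\mathbf U^{(i+1)}-\mathbf U^{(i)}$.

## III. Theoretical Analysis

### A. Assumptions and a Telescoping Identity

Let the search space $\mathcal K$ be a set containing all iterates, for example $\{J\le J^{(0)}\}$.

*Assumption 1:* Every $Q_k^{uu}$ is positive definite at every $\bar{\mathbf U}\in\mathcal K$.

*Assumption 2:* The initial belief $\mathbf b_1$ is fixed.

*Assumption 3:* The set $\mathcal K$ is compact, and $\mathcal F$, $\mathcal L$, $h$ are $C^2$ on neighborhoods of their domains.

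*Remark 1:* Assumptions 1 and 2 are those of [1]. We read the first as holding throughout the search space, which supplies the uniformity used in [1, (49)]. Compactness is assumed inside the proof of [1, Th. 1], and smoothness is implicit in its expansions.

*Lemma 1:* Regard $\mathbf b_k$ and $\mathbf u_k$ as functions of $\mathbf U$. Their differentials at $\bar{\mathbf U}$ satisfy

$$dJ=\sum_{k=1}^{H-1}(Q_k^u)^{\mathsf T}(d\mathbf u_k-\mathbf L_k\,d\mathbf b_k). \tag{8}$$

*Proof:* By the chain rule and (2), and then by (4),

$$\begin{aligned}d\mathcal L(\mathbf b_k,\mathbf u_k)+(V_{k+1}^b)^{\mathsf T}d\mathbf b_{k+1}&=(Q_k^b)^{\mathsf T}d\mathbf b_k+(Q_k^u)^{\mathsf T}d\mathbf u_k\\&=(V_k^b)^{\mathsf T}d\mathbf b_k+(Q_k^u)^{\mathsf T}(d\mathbf u_k-\mathbf L_k\,d\mathbf b_k).\end{aligned}$$

Sum over $k$, using $d\mathbf b_1=0$ and $(V_H^b)^{\mathsf T}d\mathbf b_H=dh(\mathbf b_H)$. □

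### B. Global Convergence

*Theorem 1:* Under Assumptions 1–3, the following hold for any initialization.

1) Every line search terminates, $\nabla J(\mathbf U^{(i)})\to0$, and $\Delta\mathbf U^{(i)}\to0$. Accumulation points exist. Each accumulation point $\mathbf U^*$ is stationary, and $J^{(i)}\downarrow J(\mathbf U^*)$.
2) If an accumulation point $\mathbf U^*$ is an isolated stationary point, or if $J$ is real analytic near it, then $\mathbf U^{(i)}\to\mathbf U^*$.

*Proof of part 1:* Along the rollout (6), $d\mathbf u_k-\mathbf L_k\,d\mathbf b_k=d\mathbf v_k$. So (8) says that the gradient of $J\circ\Phi$ at $0$ is $Q^u$. By (5), its derivative in the direction $\mathbf I$ is $-\lambda$.

The quantities in (2)–(4), the inverses $(Q_k^{uu})^{-1}$, and the Jacobians $\partial\mathbf b_k/\partial\mathbf U$ are continuous on $\mathcal K$, hence bounded. Thus $\|Q^u\|$ and $\|\mathbf I\|$ are at most a constant times $\sqrt\lambda$. The first two $\mathbf v$-derivatives of $\Phi$ and $J\circ\Phi$ are continuous in $(\bar{\mathbf U},\mathbf v)$, hence bounded for $\bar{\mathbf U}\in\mathcal K$ and $\|\mathbf v\|\le\max_{\mathcal K}\|\mathbf I\|$. Identity (8), the mean value inequality, and Taylor's theorem now give, respectively,

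$$\|\nabla J(\bar{\mathbf U})\|\le C\sqrt\lambda \tag{9}$$

$$\|\Phi(\varepsilon\mathbf I)-\bar{\mathbf U}\|\le C\varepsilon\sqrt\lambda \tag{10}$$

$$J(\Phi(\varepsilon\mathbf I))-J(\bar{\mathbf U})\le-\varepsilon\lambda+C\varepsilon^2\lambda \tag{11}$$

with one constant $C>0$ for all $\bar{\mathbf U}\in\mathcal K$ and $\varepsilon\in(0,1]$.

By (11), every trial $\varepsilon\le(1-\kappa)/C$ passes (7). So the line search terminates with $\varepsilon\ge\varepsilon_0:=\min\{1,\beta(1-\kappa)/C\}$. Summing (7) gives

$$\kappa\varepsilon_0\sum_{i\ge0}\lambda^{(i)}\le J^{(0)}-\min_{\mathcal K}J. \tag{12}$$

Hence $\lambda^{(i)}\to0$, and (9) and (10) give the two limits. The other claims follow because $\mathcal K$ is compact, $J$ is $C^1$, and $J^{(i)}$ is nonincreasing. □

For the analytic case of part 2, we use the *Łojasiewicz gradient inequality* [10] (see also [11]). It states that if $J$ is real analytic near $\mathbf U^*$, there are $c,\rho>0$ and $\alpha\in(0,1)$ such that

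$$|J(\mathbf U)-J(\mathbf U^*)|^\alpha\le c\,\|\nabla J(\mathbf U)\|\quad\text{whenever }\|\mathbf U-\mathbf U^*\|<\rho. \tag{13}$$

The two arguments below follow Ostrowski [12] and Absil, Mahony, and Andrews [11], respectively.

*Proof of part 2:* If the sequence does not converge to $\mathbf U^*$, it enters and leaves every small ball about $\mathbf U^*$ infinitely often. Since $\Delta\mathbf U^{(i)}\to0$, the boundary of each such ball contains an accumulation point, which is stationary. So $\mathbf U^*$ is not isolated. This settles the first case.

In the analytic case, let $e_i=J^{(i)}-J(\mathbf U^*)\downarrow0$. If some $e_i$ is zero, (7) and (10) show that the sequence is constant from then on. Otherwise, (7), (9), and (10) give

$$e_i-e_{i+1}\ge\kappa C^{-2}\|\nabla J(\mathbf U^{(i)})\|\,\|\Delta\mathbf U^{(i)}\|.$$

Put $\gamma=(1-\alpha)\kappa/(cC^2)$. Whenever $\mathbf U^{(i)}$ lies in the ball of (13), concavity of $t^{1-\alpha}$ yields

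$$e_i^{1-\alpha}-e_{i+1}^{1-\alpha}\ge(1-\alpha)e_i^{-\alpha}(e_i-e_{i+1})\ge\gamma\|\Delta\mathbf U^{(i)}\|. \tag{14}$$

Choose $j$ with $\|\mathbf U^{(j)}-\mathbf U^*\|+e_j^{1-\alpha}/\gamma<\rho$. Summing (14) from $j$ shows that no later iterate can be the first to leave the ball, and then that $\sum_{i\ge j}\|\Delta\mathbf U^{(i)}\|<\infty$. So the sequence converges, necessarily to $\mathbf U^*$. □

*Remark 2:* From (9) and (12), $\min_{i<N}\|\nabla J(\mathbf U^{(i)})\|=O(N^{-1/2})$.

*Remark 3:* The proof also covers the regularization suggested in [1, Remark 1]. Replace $Q_k^{uu}$ in (3) and (5) by any symmetric matrices with eigenvalues in a fixed compact subinterval of $(0,\infty)$. Lemma 1 is unchanged. The sweep remains bounded, so the gains $\mathbf L_k$ can be treated as further parameters of $\Phi$ ranging over a compact set.

### C. The Gaussian Process Model

For the basic model of [1], the hypotheses of both parts can be verified.

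*Corollary 1:* Fix $\mathbf b_1$. Let $\mathcal F$ be given by exact moment matching for a GP with squared exponential kernel [1, Sec. III-A], and let

$$\mathcal L(\mathbf b_k,\mathbf u_k)=(\boldsymbol\mu_k-\mathbf x_k^{\rm goal})^{\mathsf T}\mathbf Q(\boldsymbol\mu_k-\mathbf x_k^{\rm goal})+\operatorname{tr}(\boldsymbol\Sigma_k\mathbf Q)+\mathbf u_k^{\mathsf T}\mathbf R\mathbf u_k \tag{15}$$

with $\mathbf Q\succeq0$ and $\mathbf R\succ0$. Let $h$ have the same form without the control term. Then, from every initialization, $\mathbf U^{(i)}$ converges to a stationary point $\mathbf U^*$, and $J^{(i)}\downarrow J(\mathbf U^*)$.

*Proof:* The costs are polynomials and $\mathcal F$ is analytic (see the Appendix), so $J$ is analytic. Since $J\ge\sum_k\mathbf u_k^{\mathsf T}\mathbf R\mathbf u_k$, the set $\mathcal K=\{J\le J^{(0)}\}$ is compact.

The costs are convex in $(\mathbf b,\mathbf u)$, so $V_H^{bb}\succeq0$. If $V_{k+1}^{bb}\succeq0$, then by (2) the block matrix $(Q_k^{pq})$ is positive semidefinite and $Q_k^{uu}\succeq2\mathbf R$. Its Schur complement $V_k^{bb}$ is then positive semidefinite too. Thus Assumption 1 holds everywhere, and Theorem 1 applies. □

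The risk-sensitive cost [1, (22), (23)] is also a polynomial. With GP dynamics, it therefore gives convergence of the whole sequence under Assumptions 1–3.

### D. Relation to Existing Works

The proof in [1] introduces a separate adjoint sequence and tracks its difference from $V_k^b$ by backward induction. It then expands the cost to second order. Two more inductions show that the updates and the gradient vanish. Lemma 1 makes all of these steps unnecessary (see Table I).

The SQP route [5], [6] first identifies the sweep with the solution of a quadratic program, and obtains descent from convexity assumptions on the costs. Theorem 1 needs neither step. This matters here because the risk-sensitive cost need not be convex in the belief. Roulet *et al.* [7] prove rates for a regularized variant without this line search.

The closest argument we know is that of Xu and Shames [8], who treat the harder constrained problem. Their Lemma 1 uses the value gradient as a multiplier at points where the step vanishes. Their Lemma 5 obtains the first-order model of the cost by a separate recursion. Identity (8) uses the same multiplier at every point and keeps the residual, which gives the unconstrained form of both lemmas at once. Our description of [3] and [4] relies on the accounts in [8] and [1].

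**TABLE I. Comparison of Convergence Arguments**

| | Descent | Stationarity | Convex costs assumed |
|---|---|---|---|
| [1] | Adjoint recursion, induction, second-order expansion | Further induction | No |
| [5] | Induction identifying the SQP step | SQP theory | Yes |
| [8] | Recursion along the rollout | Separate multiplier lemma | No |
| This paper | Identity (8) | Identity (8) | No |

The individual tools are classical. Summation by parts against multipliers is standard in optimal control [13]. Parameterizing nearby trajectories through a fixed feedback law is the idea of Hauser's projection operator [14]. The passage from (11) to (12) is Armijo's argument [9].

## IV. A Counterexample

After [1, (50)], convergence of the controls is inferred from $\Delta\mathbf U^{(i)}\to0$. We show that an additional hypothesis is needed. The construction embeds a spiral valley in PDDP. Such valleys are known obstructions to the convergence of gradient methods [11], [15], [16].

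### A. Gradient Descent as a Special Case

Take $H=3$, a scalar state with $x_1=0$, controls in $\mathbb R^2$, and

$$x_{k+1}=a(\mathbf u_k)x_k+\xi_k$$

with independent standard normal $\xi_k$. The belief dynamics are exactly

$$\mathcal F(\mu,\Sigma,\mathbf u)=\big(a(\mathbf u)\mu,\ a(\mathbf u)^2\Sigma+1\big).$$

This is the parametric model [1, (13)] with basis function $(a(\mathbf u)-1)x$. Use the expected quadratic costs $\mathcal L=\mu^2+\Sigma+\frac12\|\mathbf u\|^2$ and $h=\mu^2+\Sigma$.

Given a smooth $g\ge0$ on $\mathbb R^2$, choose a smooth $a$ with $a(\mathbf u)^2=3+g(\mathbf u)-\frac12\|\mathbf u\|^2$ for $\|\mathbf u\|\le2$. For all controls, $\mathbf b_1=(0,0)$, $\mathbf b_2=(0,1)$, and $\mathbf b_3=(0,a(\mathbf u_2)^2+1)$. Hence the feedback terms in (6) vanish, and

$$J=5+\tfrac12\|\mathbf u_1\|^2+g(\mathbf u_2)\qquad\text{for }\|\mathbf u_2\|\le2.$$

Moreover, $\mathcal F_1^u=0$, the mean row of $\mathcal F_2^u$ is zero, $V_3^b=(0,1)$, and $V_3^{bb}=\operatorname{diag}(2,0)$. So $Q_1^{uu}$ and $Q_2^{uu}$ equal the identity everywhere. Since $J\ge\frac12\|\mathbf U\|^2$, Assumptions 1–3 hold with $\mathcal K=\{J\le J^{(0)}\}$.

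Finally, $Q_1^u=\mathbf u_1$, and $Q_2^u=\nabla g(\mathbf u_2)$ for $\|\mathbf u_2\|\le2$. If $\mathbf u_1$ starts at $0$, it stays there, and on this disk PDDP updates $\mathbf z=\mathbf u_2$ by

$$\mathbf z^+=\mathbf z-\varepsilon\nabla g(\mathbf z),\qquad\lambda=\|\nabla g(\mathbf z)\|^2. \tag{16}$$

### B. Nonconvergent Controls

*Proposition 1:* There are $C^\infty$ dynamics, costs of the form (15), and an initialization satisfying Assumptions 1–3 for which the accumulation points of $\mathbf U^{(i)}$ form a circle.

*Proof:* Let $(r,\theta)$ be polar coordinates of $\mathbf z$. Set $g=0$ for $r\le1$. For $r>1$, set

$$s=\frac1{r-1},\qquad\psi=s-\theta,\qquad g=e^{-s-2\cos\psi}.$$

As $r\downarrow1$, each derivative of $g$ is $O(s^Ne^{-s})$ for some $N$, so $g$ is $C^\infty$. For $r>1$,

$$\nabla g=g\,\big[(2\sin\psi-1)\nabla s-2\sin\psi\,\nabla\theta\big].$$

The vectors $\nabla s$ and $\nabla\theta$ are orthogonal, with lengths $s^2$ and $1/r$. In particular, $\nabla g\ne0$ for $r>1$.

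Consider a step (16) as $s\to\infty$, following $\theta$ continuously along it. Its length is $O(\varepsilon gs^2)=o(1/s)$. It therefore stays in the annulus $1<r<2$, and the Hessian of $\psi$ along it is $O(s^3)$. Taylor's theorem gives

$$\psi^+-\psi=-\varepsilon\,\nabla g^{\mathsf T}\nabla\psi+O(\varepsilon^2g^2s^7)=\varepsilon gs^4\big(1-2\sin\psi+o(1)\big)$$

uniformly in $\theta$ and $\varepsilon\in(0,1]$. Also $gs^4\to0$. Hence there is $S>1$ such that every step from a point with $s\ge S$ stays in the annulus and changes $\psi$ by less than $\pi/12$, increasing it if $\psi\in[0,\pi/12]$ and decreasing it if $\psi\in[5\pi/12,\pi/2]$. Such a step preserves the condition $\psi\in[0,\pi/2]$.

Start with $\mathbf u_1=0$, $s^{(0)}\ge S+4$, and $\psi^{(0)}\in[0,\pi/2]$. We have $e^{-s-2}\le g\le e^{-s+2}$, and $g$ does not increase along the iterates. By induction, every iterate satisfies $r^{(i)}>1$, $s^{(i)}\ge s^{(0)}-4\ge S$, and $\psi^{(i)}\in[0,\pi/2]$.

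By part 1 of Theorem 1, all accumulation points are stationary, so $r^{(i)}\to1$. Therefore $\theta^{(i)}=s^{(i)}-\psi^{(i)}\to\infty$. The increments of $\theta^{(i)}$ tend to zero because the steps do. Thus the accumulation points of $\mathbf z^{(i)}$ are exactly the points of the unit circle. □

*Remark 4:* Reduction (16) clarifies two more points in [1].

1) For $g=\|\mathbf z\|^2$, the cost changes by exactly $(\varepsilon^2-\varepsilon)\lambda$. So the expansion $(\frac12\varepsilon^2-\varepsilon)\lambda+O(\varepsilon^3)$ of [1, Lemma 3] is in general correct only to first order, as in (11).
2) Condition (7) cannot be weakened to the plain decrease test of [1, Sec. IV-C]. As in the classical oscillation example [17], take a smooth $g\ge0$ equal to $\frac34r^2+\frac12r$ for $r\ge1$, and start with $1<r<2$. Each full step maps $r$ to $(r+1)/2$ and lowers the cost, but $\|\nabla g\|\to2$.

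## V. Discussion and Conclusion

With the feedback gains held fixed, the vector $Q^u$ is the exact gradient of the total cost with respect to the feedforward inputs. A PDDP iteration is a scaled gradient step in those inputs, and its convergence proof reduces to the usual one for gradient descent.

This proves [1, Th. 1] under its own assumptions, except for convergence of the whole control sequence, which is false in that generality. For the GP model with expected quadratic cost, the whole sequence does converge. Like the original theorem, these results concern stationarity for a fixed model. They do not address global optimality, control bounds, or the outer loop in which the model is relearned.

## Appendix: Analyticity of Exact Moment Matching

The GP input is $\tilde{\mathbf x}\sim\mathcal N(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\Sigma})$, where $\tilde{\boldsymbol\mu}=(\boldsymbol\mu,\mathbf u)$ and $\tilde{\boldsymbol\Sigma}=\operatorname{diag}(\boldsymbol\Sigma,0)$. The next belief consists of the true mean and covariance of the successor state, so it lies in $\mathcal B$.

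Each posterior mean is a finite linear combination of functions

$$G(\tilde{\mathbf x})=\exp\!\big(-\tfrac12(\tilde{\mathbf x}-\mathbf c)^{\mathsf T}\mathbf W^{-1}(\tilde{\mathbf x}-\mathbf c)\big),\qquad\mathbf W\succ0.$$

A product of two such functions is a constant multiple of a third. Hence products of posterior means are such combinations too, as are posterior variances up to an additive constant. By the laws of total expectation and covariance, each entry of $\mathcal F$ is a polynomial in $\mathbf b$ and finitely many of the standard Gaussian integrals (cf. [18])

$$\mathbb E[G]=\left(\frac{\det\mathbf W}{\det(\tilde{\boldsymbol\Sigma}+\mathbf W)}\right)^{1/2}\exp\!\big(-\tfrac12(\tilde{\boldsymbol\mu}-\mathbf c)^{\mathsf T}(\tilde{\boldsymbol\Sigma}+\mathbf W)^{-1}(\tilde{\boldsymbol\mu}-\mathbf c)\big)$$

$$\mathbb E[(\tilde{\mathbf x}-\tilde{\boldsymbol\mu})G]=\tilde{\boldsymbol\Sigma}(\tilde{\boldsymbol\Sigma}+\mathbf W)^{-1}(\mathbf c-\tilde{\boldsymbol\mu})\,\mathbb E[G].$$

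These formulas hold for singular $\tilde{\boldsymbol\Sigma}$ by continuity. Their right-hand sides are real analytic on the open set where $\tilde{\boldsymbol\Sigma}+\mathbf W\succ0$, which contains every $\tilde{\boldsymbol\Sigma}\succeq0$. Thus $\mathcal F$ is real analytic on a neighborhood of $\mathcal B\times\mathbb R^m$.
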